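# A short convergence proof for the analytic approximation of non-convex chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geletu, Klöppel, Hoffmann and Li approximate smooth non-convex chance constrained problems by a family of nonlinear programs (NLPs). This article gives a short, self-contained proof of their convergence theorem. For regular chance constraints whose zero sets have probability zero, the feasible sets and global solutions converge. If the zero sets are non-degenerate, the density is continuous near them, and an integrability and a tail condition hold, then the gradients converge uniformly and limits of Karush–Kuhn–Tucker (KKT) pairs are KKT pairs. The main step is one integration by parts against a polynomial vector field. Differentiability of the probability function is obtained as a by-product. The tail condition is automatic for compact support. It is absent from the original theorem, which is false without it. The original assertions on local minimizers also need two amendments, as a further example shows.

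**Keywords:** chance constraints; analytic approximation; probability functions; KKT points

## 1. Introduction

Chance constraints require inequalities with random data to hold with a prescribed reliability. After elimination of the state variables, the problem considered here is

$$
\text{(CCOPT)}\qquad \min_{u\in\mathcal U}F(u)\quad\text{subject to}\quad p_j(u):=\Pr\{g_j(u,\xi)\le 0\}\ge\alpha_j,\quad j=1,\dots,q .
$$

The functions $p_j$ and their gradients are hard to evaluate. Geletu et al. (2015), referred to below as GKHL, therefore introduce

$$
\Theta(\tau,u,s)=\frac{1+\tau m_1(u)}{1+\tau m_2(u)e^{-s/\tau}},\qquad \psi_j(\tau,u)=E[\Theta(\tau,u,g_j(u,\xi))],
$$

and solve, for small $\tau>0$,

$$
(\mathrm{NLP}_\tau)\qquad \min_{u\in\mathcal U}F(u)\quad\text{subject to}\quad \psi_j(\tau,u)\le 1-\alpha_j,\quad j=1,\dots,q .
$$

Their main result is that the solutions of $\mathrm{NLP}_\tau$ are feasible for CCOPT, and that solutions and KKT points converge as $\tau\searrow0$. This article proves the result in three parts.

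| Convergence of | Statement in GKHL | Statement here |
|---|---|---|
| feasible sets and solutions | Theorem 4.2, Corollary 4.3, Theorem 4.4 | Theorem 4.2 |
| gradients | Proposition 4.6, Theorem 4.10 | Theorem 4.7 |
| KKT pairs | Theorem 4.13 | Theorem 4.8 |

The smoothness hypotheses are those of GKHL: each $g_j$ is once continuously differentiable, $\nabla_\xi g_j\ne0$ on its zero set, and the density is merely continuous near that set. The weights $m_1,m_2$ may depend on $u$.

The theorem cannot be proved exactly as printed, because some of its assertions are false. The following three amendments are made, and each is justified by a counterexample.

1. Convergence of gradients and of KKT pairs needs a tail condition, unless the support is compact. For closed support, the condition used here is the weakest possible in the sense of Proposition 5.2.
2. A limit of local minimizers need not be a local minimizer. It is one if the constraints are regular and the radii of minimality are bounded below.
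3. The KKT systems of GKHL ignore the constraint $u\in\mathcal U$. Hence, the approximation of a given KKT pair requires its point to lie in the interior of $\mathcal U$.

Section 2 reviews earlier proofs, and Section 3 fixes the setting. Section 4 contains the whole proof of the theorem. Section 5 discusses the tail condition and gives the counterexamples. Section 6 concludes the article.

## 2. Earlier approaches to the convergence analysis

The arguments for feasible sets and solutions are routine. Versions of them appear in GKHL, Kannan and Luedtke (2020) and Peña-Ordieres, Luedtke, and Wächter (2019). The passage to the limit in the KKT conditions is equally standard. No novelty is claimed for these parts.

The difficulty lies in the limit $\nabla\psi_j\to-\nabla p_j$. GKHL take the differentiability of $p_j$ from Uryasev (1995), apply Dini's theorem to the values, and treat the gradients through the three limit relations of their Theorem 4.9. Geletu et al. (2017) extend the method to outer approximations. The online supplement of GKHL and the proofs in the 2017 article were not available to the present author, so the comparison rests on the main text of GKHL.

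Other treatments assume the regularity that is hard to establish. Hong, Yang, and Zhang (2011) suppose that the distribution function of $g(u,\xi)$ is continuously differentiable in the level and in $u$. Andrieu, Cohen, and Vázquez-Abad (2007, Theorem 2) suppose that $(g,\nabla_ug)$ has a joint density which is twice differentiable in its first argument. For a different, Moreau-type approximation, van Ackooij et al. (2023) obtain gradient consistency in a setting with convexity. That unbounded domains can destroy the differentiability of $p_j$ is known from van Ackooij and Henrion (2014).

The ideas closest to the present proof are the volume formula of Uryasev (1994, 1995) and the method of Peng et al. (2018), who smooth an indicator, integrate by parts and pass to the limit. In such arguments the vector field is built from the density and the first derivatives of $g$. Differentiating it requires more smoothness than GKHL assume.

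The step added here is to replace that field by a polynomial. The error is controlled by the classical principle that bounded positive functionals converge everywhere once they converge on a dense set. As a result, the proof needs no local coordinates, surface integrals, monotonicity in $\tau$, or prior theorem on the differentiability of $p_j$.

## 3. The analytic approximation and its properties

Let $\mathcal U\subset\mathbb R^n$ be compact and $W\supset\mathcal U$ open. The vector $\xi$ has a density $\phi$ on $\mathbb R^d$ that vanishes outside a Borel set $\Omega$, and $\tilde\Omega\supset\Omega$ is open. Throughout,

$$
g_j\in C^1(W\times\tilde\Omega),\qquad F,m_1,m_2\in C^1(W),\qquad 0<m_2\le m_1 .
$$

The stronger inequality $m_2\le m_1/(1+m_1)$ of GKHL is not needed. The parameter $\tau$ ranges over a set $T\subset(0,1)$ with $\inf T=0$, for instance the whole interval or a null sequence. The feasible sets of CCOPT and $\mathrm{NLP}_\tau$ are denoted by $\mathcal K\neq\emptyset$ and $M(\tau)$. The index $j$ is dropped when a single constraint is discussed.

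Let $\sigma(x)=1/(1+e^{-x})$, so that $\frac14e^{-|x|}\le\sigma'(x)\le e^{-|x|}$. Define the following functions of $(u,\xi)$:

$$
g_\tau=g-\tau\log(\tau m_2),\qquad \sigma_\tau=\sigma(g_\tau/\tau),\qquad \delta_\tau=\tau^{-1}\sigma'(g_\tau/\tau)>0 .
$$

Then $\Theta_\tau:=\Theta(\tau,u,g)=(1+\tau m_1)\sigma_\tau$, and the chain rule gives

$$
\nabla_\xi\sigma_\tau=\delta_\tau\nabla_\xi g, \tag{1}
$$

$$
\nabla_u\Theta_\tau=\tau\sigma_\tau\nabla m_1+\delta_\tau w_\tau,\qquad w_\tau:=(1+\tau m_1)(\nabla_ug-\tau\nabla\log m_2). \tag{2}
$$

As $(\tau,u)\to(0,u_0)$, the shift $g_\tau-g$ tends to zero. Consequently,

- **(a)** $\sigma_\tau(u,\xi)\to \mathbf 1\{g(u_0,\xi)>0\}$ whenever $g(u_0,\xi)\ne0$;
- **(b)** $\delta_\tau(u,\cdot)\to0$ uniformly on each compact subset of $\tilde\Omega$ on which $g(u_0,\cdot)$ has no zero;
- **(c)** $w_\tau(u,\cdot)\to\nabla_ug(u_0,\cdot)$ uniformly on compact subsets of $\tilde\Omega$.

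**Assumption 3.1.** $\Pr\{g_j(u,\xi)=0\}=0$ for all $u\in\mathcal U$ and all $j$.

Under this assumption, dominated convergence shows that $p_j$ and $\psi_j(\tau,\cdot)$ are continuous on $\mathcal U$. Since $\Theta>0$, and $\Theta\ge1$ for $s\ge0$, it also follows, using (a), that

$$
\psi_j(\tau,u)\ge1-p_j(u),\qquad \lim_{\tau\searrow0}\psi_j(\tau,u)=1-p_j(u). \tag{3}
$$

## 4. Convergence properties

### 4.1. Feasible sets and optimal solutions

Put $\mathcal K^\circ=\{u\in\mathcal U\mid p_j(u)>\alpha_j\text{ for all }j\}$. Let $B(u,r)$ denote the open ball, with $B(u,\infty)=\mathbb R^n$.

**Assumption 4.1 – Regularity.** $\mathcal K$ is the closure of $\mathcal K^\circ$.

**Theorem 4.2.** *Under Assumption 3.1, the sets $M(\tau)\subset\mathcal K$ are compact, and the following hold.*

1. *Under Assumption 4.1, $M(\tau)$ is non-empty for small $\tau$ and converges to $\mathcal K$ in the Hausdorff metric.*
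2. *Under Assumption 4.1, let $\tau_k\to0$ and let $u_k$ minimize $F$ on $M(\tau_k)\cap B(u_k,r)$, where $r\in(0,\infty]$ is fixed. Then every cluster point $u^\ast$ of $\{u_k\}$ minimizes $F$ on $\mathcal K\cap B(u^\ast,r)$. In particular, the optimal values converge, and global solutions converge to the solution set of CCOPT.*
3. *Every strict local minimizer $u^\ast$ of CCOPT in the closure of $\mathcal K^\circ$ is a limit of local minimizers $u_\tau$ of $\mathrm{NLP}_\tau$.*

*Proof.* Continuity and (3) give the compactness and the inclusion. They also show that

$$
\text{each } v\in\mathcal K^\circ \text{ lies in } M(\tau) \text{ for all small } \tau. \tag{4}
$$

*Part 1.* Cover $\mathcal K$ by finitely many $\varepsilon$-balls with centres in $\mathcal K^\circ$, and apply (4) to the centres.

*Part 2.* Pass to a subsequence with $u_k\to u^\ast\in\mathcal K$. Each $v\in\mathcal K^\circ\cap B(u^\ast,r)$ eventually lies in $M(\tau_k)\cap B(u_k,r)$, so $F(u^\ast)\le F(v)$. Such points $v$ are dense in $\mathcal K\cap B(u^\ast,r)$. The last assertion is the case $r=\infty$, combined with the compactness of $\mathcal K$.

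*Part 3.* Take a closed ball $D$ around $u^\ast$ such that $u^\ast$ is the only minimizer of $F$ on $\mathcal K\cap D$. Let $u_\tau$ minimize $F$ on $M(\tau)\cap D$, which is non-empty for small $\tau$. By (4), every cluster point $\bar u\in\mathcal K\cap D$ satisfies $F(\bar u)\le F(v)$ for all $v\in\mathcal K^\circ\cap D$. Letting $v\to u^\ast$ gives $\bar u=u^\ast$. Hence $u_\tau\to u^\ast$, and $u_\tau$ is eventually interior to $D$. ∎

Only continuity and (3) were used. The theorem therefore also covers the general functions $\psi$ with properties P1–P3 of GKHL.

### 4.2. Derivatives

The next three assumptions are imposed at every $u_0\in W$. Write $\Gamma_0(u_0)=\{\xi\in\Omega\mid g(u_0,\xi)=0\}$.

**Assumption 4.3 – Non-degeneracy.** On $\Gamma_0(u_0)$, $\nabla_\xi g(u_0,\cdot)\ne0$. The density $\phi$ is continuous on a neighbourhood of $\Gamma_0(u_0)$ in $\mathbb R^d$.

**Assumption 4.4 – Integrability.** For each $\tau\in T$ there is a ball $B$ around $u_0$ with $E[\sup_{u\in B}\|\nabla_u\Theta_\tau\|]<\infty$.

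**Assumption 4.5 – Tail condition.** For each $\varepsilon>0$ there is a compact set $C\subset\Omega$ with

$$
\limsup_{(\tau,u)\to(0,u_0)}E\big[\|\nabla_u\Theta_\tau(u,\xi)\|\,\mathbf 1\{\xi\notin C\}\big]\le\varepsilon .
$$

*Remark 1.* The first two assumptions are the hypotheses of Propositions 4.6 and 4.8 of GKHL. They state the gradient condition on the boundary of $\{g\le0\}$, which they take to contain $\Gamma_0$. If $\Omega$ is compact, Assumptions 4.4 and 4.5 hold automatically. Assumption 4.3 is then an open condition on $u_0$, so it suffices to check it on $\mathcal U$ and shrink $W$.

The zeros of a $C^1$ function at which its gradient does not vanish form a Lebesgue null set. Indeed, the zeros with non-zero $i$th partial derivative are isolated on each line in the $i$th direction, and Fubini's theorem applies. Thus Assumption 4.3 implies Assumption 3.1 and (3) on all of $W$.

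The following lemma is the heart of the proof.

**Lemma 4.6.** *Let $\rho\ge0$ be a $C^1$ function with compact support $S\subset\tilde\Omega$, and suppose that $\nabla_\xi g(u_0,\cdot)\neq0$ on $S$. Then, for every $w\in C(S)$,*

$$
I_{\tau,u}(w):=\int_S\rho(\xi)\,\delta_\tau(u,\xi)\,w(\xi)\,d\xi
$$

*has a finite limit as $(\tau,u)\to(0,u_0)$. The limit is unchanged if $w$ is replaced by functions $w_{\tau,u}\in C(S)$ that converge uniformly to $w$.*

*Proof.* Let $V$ be a polynomial vector field on $\mathbb R^d$. By (1) and integration by parts,

$$
I_{\tau,u}\big(V\cdot\nabla_\xi g(u,\cdot)\big)=-\int_S\sigma_\tau\operatorname{div}(\rho V)\,d\xi . \tag{5}
$$

The right-hand side converges by (a) and dominated convergence, since the zeros of $g(u_0,\cdot)$ in $S$ form a null set.

Put $\nu=\nabla_\xi g(u_0,\cdot)$. The functions $V\cdot\nu$ are dense in $C(S)$, because the Weierstrass theorem allows $w\nu/\|\nu\|^2$ to be approximated uniformly by polynomial fields. In particular, there is a field $V_0$ with $V_0\cdot\nu\ge2$ on $S$. Then $V_0\cdot\nabla_\xi g(u,\cdot)\ge1$ on $S$ for $u$ near $u_0$. Since $\rho\delta_\tau\ge0$ and $0<\sigma_\tau<1$, Equation (5) yields

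$$
|I_{\tau,u}(w)|\le I_{\tau,u}(1)\,\|w\|_\infty\le\Big(\int_S|\operatorname{div}(\rho V_0)|\,d\xi\Big)\|w\|_\infty \tag{6}
$$

for all such $u$ and all $\tau$.

By (6), uniformly vanishing perturbations of $w$ do not affect the limit. Hence (5) shows that $I_{\tau,u}(V\cdot\nu)$ converges for every $V$. The uniform bound (6) extends the convergence from this dense set to all of $C(S)$. ∎

**Theorem 4.7.** *Under Assumptions 4.3–4.5, $p$ is continuously differentiable on $W$. As $\tau\searrow0$,*

$$
\psi(\tau,\cdot)\to1-p\qquad\text{and}\qquad\nabla_u\psi(\tau,\cdot)\to-\nabla p
$$

*uniformly on compact subsets of $W$.*

*Proof.* By Assumption 4.4, $\psi(\tau,\cdot)$ is $C^1$ with gradient $E[\nabla_u\Theta_\tau]$. Fix $u_0$ and $\varepsilon>0$, and take $C$ from Assumption 4.5.

The compact set $C\cap\Gamma_0(u_0)$ has an open neighbourhood in $\tilde\Omega$ on which $\phi$ is continuous and $\nabla_\xi g(u_0,\cdot)\ne0$. Choose a $C^1$ function $0\le\rho\le1$ with compact support in this neighbourhood and with $\rho=1$ near $C\cap\Gamma_0(u_0)$. If that set is empty, take $\rho=0$. Then

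$$
\nabla_u\psi=E[\rho\,\nabla_u\Theta_\tau]+E[(1-\rho)\mathbf 1_C\,\nabla_u\Theta_\tau]+E[(1-\rho)\mathbf 1_{\Omega\setminus C}\,\nabla_u\Theta_\tau].
$$

Let $(\tau,u)\to(0,u_0)$ and use (2).

- The first term equals $I_{\tau,u}(w_\tau\phi)+O(\tau)$. It converges by (c) and Lemma 4.6, applied to each component.
- The second term tends to zero by (b) and (c), since $g(u_0,\cdot)$ has no zero on the compact set $C\cap\operatorname{supp}(1-\rho)$.
- The norm of the third term has upper limit at most $\varepsilon$.

Hence $\|\nabla_u\psi(\tau,u)-\nabla_u\psi(\tau',u)\|\le3\varepsilon$ for all small $\tau,\tau'$ and all $u$ in a neighbourhood of $u_0$. By a finite covering, the gradients are uniformly Cauchy on each compact subset of $W$. Since $\psi(\tau,\cdot)\to1-p$ pointwise, the elementary theorem on the differentiation of limits gives all the assertions. ∎

### 4.3. KKT sets

Put $c_j=\alpha_j-p_j$ and $c_{j,\tau}=\psi_j(\tau,\cdot)-(1-\alpha_j)$. The set of KKT pairs of CCOPT is

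$$
\Pi=\Big\{(u,\eta)\in\mathcal K\times\mathbb R_+^q\ \Big|\ \nabla F(u)+\sum_j\eta_j\nabla c_j(u)=0,\ \ \eta_jc_j(u)=0\text{ for all }j\Big\}.
$$

The set $\Lambda_\tau$ is defined in the same way from $M(\tau)$ and $c_{j,\tau}$. These are the sets of GKHL, with feasibility and complementarity written in their standard form.

The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at $u\in\mathcal K$ if some vector $\gamma$ satisfies $\gamma\cdot\nabla c_j(u)<0$ for all active $j$. The linear independence constraint qualification (LICQ) holds if these gradients are linearly independent. LICQ implies MFCQ.

**Theorem 4.8.** *Let every $g_j$ satisfy Assumptions 4.3–4.5, and let $\tau_k\to0$.*

1. *If $(u_k,\eta_k)\in\Lambda_{\tau_k}$ and $u_k\to u^\ast$, then $(u^\ast,\eta^\ast)\in\Pi$ for every cluster point $\eta^\ast$ of $\{\eta_k\}$. In particular, $\limsup_k\Lambda_{\tau_k}\subset\Pi$. If MFCQ holds at $u^\ast$, then $\{\eta_k\}$ is bounded, so $u^\ast$ is a KKT point.*
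2. *If local minimizers $u_k$ of $\mathrm{NLP}_{\tau_k}$ converge to $u^\ast\in\operatorname{int}\mathcal U$ and MFCQ holds at $u^\ast$, then $u_k$ is a KKT point of $\mathrm{NLP}_{\tau_k}$ for large $k$.*
3. *Let $(u^\ast,\eta^\ast)\in\Pi$, where $u^\ast\in\operatorname{int}\mathcal U$ is a strict local minimizer at which LICQ holds. Then $(u^\ast,\eta^\ast)$ is the limit of pairs $(u_k,\eta_k)\in\Lambda_{\tau_k}$ in which $u_k$ is a local minimizer of $\mathrm{NLP}_{\tau_k}$.*

*Proof.* Let $u_k\in M(\tau_k)$ converge to $u^\ast$, which then lies in $\mathcal K$. By Theorem 4.7,

$$
c_{j,\tau_k}(u_k)\to c_j(u^\ast),\qquad\nabla c_{j,\tau_k}(u_k)\to\nabla c_j(u^\ast).
$$

This proves the first assertion of Part 1.

Suppose now that non-negative numbers $\lambda_k,\mu_{k,j}$ satisfy

$$
\lambda_k\nabla F(u_k)+\sum_j\mu_{k,j}\nabla c_{j,\tau_k}(u_k)=0,\qquad\mu_{k,j}\,c_{j,\tau_k}(u_k)=0,\qquad\lambda_k+\sum_j\mu_{k,j}=1. \tag{7}
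$$

Every cluster point $(\lambda,\mu)$ solves the same system for the functions $c_j$ at $u^\ast$. Under MFCQ, the case $\lambda=0$ is excluded by taking the scalar product with $\gamma$. Hence $\liminf_k\lambda_k>0$.

*Part 1.* Apply this observation to $(\lambda_k,\mu_k)=(1,\eta_k)/(1+\sum_j\eta_{k,j})$. It follows that $\{\eta_k\}$ is bounded.

*Part 2.* The Fritz John condition states that (7) is solvable at every local minimizer of a $C^1$ program with inequality constraints on an open set (see Mangasarian and Fromovitz 1967). For large $k$, $u_k$ is interior to $\mathcal U$ and $\lambda_k>0$. Take $\eta_k=\mu_k/\lambda_k$.

*Part 3.* For small $t>0$, $u^\ast+t\gamma\in\mathcal K^\circ$. Theorem 4.2(3) therefore supplies $u_k$, and Part 2 supplies $\eta_k$. By Part 1, $\{\eta_k\}$ is bounded and its cluster points are multipliers at $u^\ast$. By LICQ, $\eta^\ast$ is the only such multiplier. ∎

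## 5. Scope of the assumptions and counterexamples

The results of this section are not used in the proofs above.

### 5.1. The tail condition

**Proposition 5.1.** *Let Assumption 4.4 hold at $u_0$. Let $B\subset W$ be a closed ball around $u_0$, let $\kappa>0$, and put $N=\{(u,\xi)\in B\times\Omega\mid |g(u,\xi)|\le\kappa\}$. Assumption 4.5 holds at $u_0$ in each of the following cases.*

1. *$N\subset B\times C$ for some compact set $C\subset\Omega$.*
2. *$\Omega=\mathbb R^d$, $g$ is $C^2$ in $\xi$, and there are $a,A>0$ such that*
   - *$\phi(\xi)\le Ae^{-2a\|\xi\|^2}$;*
   - *$\|\nabla_ug\|$, $\|\nabla_\xi g\|$ and $|\Delta_\xi g|$ are at most $Ae^{A\|\xi\|}$ on $B\times\mathbb R^d$;*
   - *$\|\nabla_\xi g\|\ge A^{-1}e^{-A\|\xi\|}$ on $N$.*

*Proof.* Fix $\tau_1\in T$ and shrink $B$ so that Assumption 4.4 holds on $B$ for $\tau_1$. For $u\in B$, $|g|>\kappa$ and small $\tau$, the bounds on $\sigma'$ give

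$$
\delta_\tau\le\tau^{-1}e^{-|g|/(2\tau)},\qquad \delta_{\tau_1}\ge c\,e^{-|g|/\tau_1},
$$

with a constant $c>0$. So $\delta_\tau/\delta_{\tau_1}\to0$ uniformly there. By (2), $\delta_{\tau_1}\|w_\tau\|$ is at most a constant times $1+\|\nabla_u\Theta_{\tau_1}\|$. Hence $E[\|\nabla_u\Theta_\tau\|\mathbf 1\{|g|>\kappa\}]\to0$ uniformly on $B$. This settles case 1.

In case 2, put $\omega=e^{-a\|\xi\|^2}$. Integration by parts gives

$$
\int\delta_\tau\|\nabla_\xi g\|^2\omega\,d\xi=-\int\sigma_\tau\operatorname{div}(\omega\nabla_\xi g)\,d\xi ,
$$

which is bounded uniformly in $\tau$ and $u\in B$. For any $\varepsilon>0$, the growth conditions imply $\|w_\tau\|\phi\le\varepsilon\|\nabla_\xi g\|^2\omega$ on $N$ once $\|\xi\|$ is large. Together with (2), this proves the claim. ∎

Case 2 allows Gaussian uncertainties with unbounded zero sets, for example when $g$ is affine in $\xi$ with non-zero slope.

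Assumptions 4.3 and 4.4 survive the replacement of $\phi$ by a density $b\phi$, where $b$ is continuous and bounded between two positive constants. For closed $\Omega$, any sufficient hypothesis with the same invariance must imply the tail condition.

**Proposition 5.2.** *Let $\Omega$ be closed and let Assumption 4.4 hold. If the conclusion of Theorem 4.7 holds for all these densities $b\phi$, then Assumption 4.5 holds.*

*Proof.* By linearity, $E[b(\xi)\nabla_u\Theta_\tau]$ converges as $(\tau,u)\to(0,u_0)$ for every bounded continuous $b$. If Assumption 4.5 fails, there are $\varepsilon>0$ and $(\tau_k,u_k)\to(0,u_0)$ with

$$
E\big[\|\nabla_u\Theta_{\tau_k}(u_k,\xi)\|\,\mathbf 1\{\|\xi\|>k\}\big]>\varepsilon .
$$

However, if the integrals of every bounded continuous function against a sequence of finite signed Borel measures on $\mathbb R^d$ converge, then the total variations of these measures are uniformly tight (Bogachev 2007, Section 8.6). Applied to the components of $\nabla_u\Theta_{\tau_k}(u_k,\xi)\phi(\xi)\,d\xi$, this gives a contradiction. ∎

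### 5.2. Counterexamples

In both examples, $n=2$, $d=q=1$, $\alpha=\frac12$, $m_1=1$ and $m_2=\frac12$. The symbol $\partial_i$ stands for $\partial/\partial u_i$.

**Example 5.3 – Failure without the tail condition.** Let $\xi$ be standard normal with distribution function $\Phi$, let $\mathcal U=[-1,1]^2$, and put

$$
g(u,\xi)=(\xi-u_1)\exp\!\Big(-\xi^2+\sin\big(u_2(\xi-u_1)e^{\xi^2}\big)\Big).
$$

Then $p(u)=\Phi(u_1)$, so regularity and LICQ hold. The only zero $\xi=u_1$ is non-degenerate. Moreover, $\nabla_ug$ grows at most quadratically in $\xi$, locally uniformly in $u$. Thus Assumptions 4.3 and 4.4 hold.

At $u=(r,0)$ with $0\le r\le1$, one has $g=(\xi-r)e^{-\xi^2}$ and $\partial_2g=(\xi-r)^2$. Given $A>0$, choose $R\ge1$ such that $(\xi-r)^2\phi\ge A|\partial_\xi g|$ for all $\xi\le-R$ and all such $r$. By (1) and (2),

$$
\partial_2\psi(\tau,u)\ge A\int_{-\infty}^{-R}|\partial_\xi\sigma_\tau|\,d\xi\ge A\Big(\frac1{1+\tau/2}-\sigma_\tau(u,-R)\Big)\longrightarrow A .
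$$

Hence $\partial_2\psi\to\infty$ uniformly in $r$, although $\partial_2p=0$. This contradicts Theorem 4.10 of GKHL.

Next, $\psi(\tau,0)>\frac12$, while $\psi(\tau,(r,0))\to1-\Phi(r)<\frac12$ for $r>0$. So there are $\tau_k\to0$ and points $u_k=(r_k,0)$, with $r_k$ strictly decreasing to zero, such that $\psi(\tau_k,u_k)=\frac12$. The numbers $\eta_k=1/\|\nabla_u\psi(\tau_k,u_k)\|$ tend to zero.

Along a subsequence, the unit vectors $-\eta_k\nabla_u\psi(\tau_k,u_k)$ converge. Interpolation then gives a continuous function $(a(r),b(r))$ on $\mathbb R$ that takes these values at the points $r_k$. Define

$$
F(u)=\int_0^{u_1}a(r)\,dr+\int_{u_1}^{u_1+u_2}b(r)\,dr .
$$

This function is $C^1$ with $\nabla F(r,0)=(a(r),b(r))$, so $(u_k,\eta_k)\in\Lambda_{\tau_k}$. The limit $(0,0)$ is not in $\Pi$, since $\|\nabla F(0)\|=1$. This contradicts Theorem 4.13(1a) of GKHL.

**Example 5.4 – Local minimizers and boundary points.** Let $\xi$ be uniform on $\Omega=[-2,2]$, let $W=(-2,2)^2$, and put $g=e^{u_2}(\xi-u_1)$. Then $p(u)=(2+u_1)/4$, and the chance constraint reads $u_1\ge0$. All the assumptions of Section 4 and LICQ hold for the sets $\mathcal U$ below.

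The derivative $\Theta_s=\partial\Theta/\partial s$ is symmetric in $s$ about $\tau\log(\tau/2)<0$ and decreases strictly away from that point. Thus $\Theta_s(-s)>\Theta_s(s)>0$ for $s>0$. For $u_1\ge0$ it follows that

$$
\partial_2\psi(\tau,u)=\frac{e^{-u_2}}4\int_{-e^{u_2}(2+u_1)}^{e^{u_2}(2-u_1)}s\,\Theta_s(s)\,ds<0 . \tag{8}
$$

(i) Take $\mathcal U=[-1,1]^2$ and $F=u_1+u_2^3$. Let $u_\tau$ minimize $F$ on $M(\tau)\cap\{u_2\ge0\}$. Theorem 4.2(2), applied on $[-1,1]\times[0,1]$, shows that $u_\tau\to0$.

For small $\tau$, the second coordinate of $u_\tau$ is positive. Otherwise, by (8), the direction $(-c,1)$ with small $c>0$ would decrease both $F$ and $\psi$. So $u_\tau$ is a local minimizer of $\mathrm{NLP}_\tau$, and by Theorem 4.8 it has multipliers converging to $4$.

However, the origin is not a local minimizer of CCOPT, because $F(0,-t)<0$ for $t>0$. This contradicts Theorems 4.4(1) and 4.13(1b) of GKHL.

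(ii) Take $\mathcal U=[-1,1]\times[-1,0]$ and $F=u_1+u_2^2$. The origin is a strict minimizer with multiplier $4$. A pair in $\Lambda_\tau$ would satisfy

$$
1+\eta\,\partial_1\psi=0,\qquad 2u_2+\eta\,\partial_2\psi=0 .
$$

The first equation forces $\eta>0$. The second is then impossible, by (8) and $u_2\le0$. Hence $\Lambda_\tau$ is empty, and Theorem 4.13(2) of GKHL fails at this boundary point.

## 6. Conclusions

The convergence of the analytic approximation rests on two facts: $\Theta$ is a rescaled and shifted logistic function, and its derivative in $s$ is positive. The first fact gives the identity (5), and the second turns it into the uniform bound (6). Under Assumptions 4.3–4.5, these yield both the differentiability of the probability function and the uniform convergence of the gradients. The statements on solutions and KKT pairs follow by short compactness arguments, subject to the three amendments listed in Section 1. Joint chance constraints are not treated here.

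## References

Andrieu, L., G. Cohen, and F. J. Vázquez-Abad. 2007. "Stochastic Programming with Probability Constraints." arXiv:0708.0281.

Bogachev, V. I. 2007. *Measure Theory*, Vol. 2. Berlin: Springer.

Geletu, A., A. Hoffmann, M. Klöppel, and P. Li. 2017. "An Inner-Outer Approximation Approach to Chance Constrained Optimization." *SIAM Journal on Optimization* 27 (3): 1834–1857.

Geletu, A., M. Klöppel, A. Hoffmann, and P. Li. 2015. "A Tractable Approximation of Non-Convex Chance Constrained Optimization with Non-Gaussian Uncertainties." *Engineering Optimization* 47 (4): 495–520.

Hong, L. J., Y. Yang, and L. Zhang. 2011. "Sequential Convex Approximations to Joint Chance Constrained Programs: A Monte Carlo Approach." *Operations Research* 59 (3): 617–630.

Kannan, R., and J. Luedtke. 2020. "A Stochastic Approximation Method for Approximating the Efficient Frontier of Chance-Constrained Nonlinear Programs." arXiv:1812.07066, version 3.

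Mangasarian, O. L., and S. Fromovitz. 1967. "The Fritz John Necessary Optimality Conditions in the Presence of Equality and Inequality Constraints." *Journal of Mathematical Analysis and Applications* 17 (1): 37–47.

Peña-Ordieres, A., J. R. Luedtke, and A. Wächter. 2019. "Solving Chance-Constrained Problems via a Smooth Sample-Based Nonlinear Approximation." arXiv:1905.07377.

Peng, Y., M. C. Fu, J.-Q. Hu, and B. Heidergott. 2018. "A New Unbiased Stochastic Derivative Estimator for Discontinuous Sample Performances with Structural Parameters." *Operations Research* 66 (2): 487–499.

Uryasev, S. 1994. "Derivatives of Probability Functions and Integrals over Sets Given by Inequalities." *Journal of Computational and Applied Mathematics* 56 (1–2): 197–223.

Uryasev, S. 1995. "Derivatives of Probability Functions and Some Applications." *Annals of Operations Research* 56 (1): 287–311.

van Ackooij, W., and R. Henrion. 2014. "Gradient Formulae for Nonlinear Probabilistic Constraints with Gaussian and Gaussian-Like Distributions." *SIAM Journal on Optimization* 24 (4): 1864–1889.

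van Ackooij, W., P. Pérez-Aros, C. Soto, and E. Vilches. 2023. "Inner Moreau Envelope of Nonsmooth Conic Chance Constrained Optimization Problems." arXiv:2301.09803.
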